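# Learning from Ranking Feedback without Independence: Pairs Suffice up to the Dimension, Triples Suffice Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear bandits with preference feedback, ranking $q$ items at a time reduces the regret from about $d\sqrt T$ to about $d\sqrt{T/q}$. The known proof requires $q\le\sqrt d$ and rests on the independence of comparisons between disjoint pairs. We ask how much independence this gain needs. We assume only that each comparison in a ranking has the correct probability, and let the comparisons be arbitrarily dependent. For the Plackett-Luce and Gaussian links, long horizons, and assortments that may repeat items, the minimax regret is

$$\Theta\left(\sqrt{T\left(d^2/q+\eta d\right)}\right).$$

Here $\eta\in[0,1/3]$ measures how far below $1/3$ the probability can fall that a given one of three equally good items is ranked in the middle. Thus no independence is needed for $q\le d$, and beyond that point a single three-item statistic decides whether larger assortments help. One algorithm attains the rate without knowing $\eta$. Estimation is more demanding than regret minimisation: the rank breaking confidence ellipsoid can fail by a factor of $q$ when all triples follow the model, but it holds in mean square when all quadruples do.

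## 1 Introduction

A judge who ranks several options may err on all of them for the same reason. An annotator who happens to care about brevity, for instance, will put every short answer above every long one. The comparisons extracted from such a ranking are strongly dependent, even if each has the right probability on average over annotators. It is also much easier to validate a preference model on pairs or triples than on long rankings. We therefore ask what can be guaranteed when the model is correct only on small subsets of a ranking.

**Problem setting** We build on the framework of Strachan et al. [2026]. In each of $T$ rounds the learner offers at most $q$ items from a set in $\mathbb R^d$ and sees a random ranking of them. Utilities are linear, and regret compares the best item with the average item offered. In the random utility model, the ranking sorts the utilities after adding independent noise. We keep the pairwise probabilities of this model and drop the independence.

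**Existing theoretical results** For $q=2$ the optimal regret is of order $d\sqrt T$ up to logarithms [Saha, 2021]. Zhu et al. [2023] give a confidence ellipsoid for rank breaking, which splits a ranking into its pairwise comparisons. Their ellipsoid does not shrink with $q$. Lee et al. [2025] obtain sub-optimality bounds under the Plackett-Luce model that improve with the sizes of the assortments their algorithm selects.

Strachan et al. [2026] use Baranyai's theorem to partition the comparisons into independent families, which they call independence chains. This improves the ellipsoid by a factor of $q$ and gives regret $O(d\sqrt{T/q}\,\log^{3/2}(dT))$ for $q\le\sqrt d$. They prove a lower bound of order $d\sqrt{T/q}$ for multi-sets under Gaussian noise, and ask whether their upper bound extends to $q\le d$. Both results on the benefit of larger assortments assume that the whole ranking follows the model.

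**Approach** We replace independence by two deterministic facts. The first is geometric. There are $2d$ differences of items such that the error on any item is at most the Euclidean norm of the errors on those differences. The mean square of a Euclidean norm does not depend on the correlations between its coordinates.

The second is transitivity. In every ranking, the square of a contrast of ranks is bounded by a weighted count of which items lie between which. A second moment that involves four items at a time is thereby controlled by probabilities that involve only three.

**Contributions** Firstly, we prove regret $O(d\sqrt{T/q})$ for all $q\le d$ under arbitrary dependence, with distinct items and no logarithmic factors. This strengthens the bound of Strachan et al. [2026] even within their model. Secondly, we determine the minimax regret under dependence for every $q$. Finally, we identify how large the correctly modelled subsets must be for the improved confidence ellipsoid to survive. The table summarises the results for long horizons, with repeated items allowed.

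| Assumption on a ranking | Minimax regret | Improved ellipsoid, in mean square |
|---|---|---|
| Pairs follow the model | $\sqrt{T(d^2/q+d)}$ | can fail |
| Pairs follow the model, similarity bias $\eta$ | $\sqrt{T(d^2/q+\eta d)}$ | can fail |
| Triples follow the model | $d\sqrt{T/q}$ | can fail |
| Quadruples follow the model, or the noise is pairwise independent | $d\sqrt{T/q}$ | holds |

**Notation** We write $\|x\|_V^2=x^TVx$, $u_+=\max\{u,0\}$, and $\operatorname{frac}(u)$ for the fractional part of $u$. The $j$-th coordinate of $x$ is $x(j)$. The event that position $i$ is ranked above position $j$ is $i\succ j$, and the rank of $i$ is $\rho_i=1+\#\{j:i\succ j\}$. The letters $C,c$ denote positive absolute constants.

## 2 Learning Framework

### 2.1 Ranking Feedback Description

The item set $\mathcal A$ is a compact, possibly finite, subset of the Euclidean unit ball in $\mathbb R^d$. Utilities are $f(x)=\langle\theta^*,x\rangle$, where $\|\theta^*\|_2\le S$ and $S$ is known. Let $q\ge2$. At time $t$ the learner offers a list $A_t=(x_{t,1},\dots,x_{t,q_t})$ with $1\le q_t\le q$ and observes a linear order on its positions. As in the multi-set framework of Sui et al. [2017], items may be repeated. We indicate where repetition can be avoided.

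The *random utility model* sorts the scores $f(x_{t,i})+\zeta_{t,i}$, where the noises are i.i.d. with distribution function $F$. Its *link* is $\mu(s)=\mathbb P(\zeta-\zeta'\le s)$. We use the regularity condition of Strachan et al. [2026].

**Assumption 2.1.** The function $F$ is continuous. The link $\mu$ is known and differentiable on $[-2S,2S]$, and $\kappa:=\min\{1,\inf_{|s|\le2S}\dot\mu(s)\}>0$.

It follows that $4S\kappa\le1$ and that $L_\mu:=\sup_{0<s\le2S}(2\mu(s)-1)/s$ is finite. Standard Gumbel noise, which gives the Plackett-Luce model, and standard Gaussian noise both have $L_\mu\le1$.

### 2.2 Dependent Rankings

A *judge* is any rule that draws the ranking given $\theta^*$, the past and $A_t$. We write $\mathbb P_t$ and $\mathbb E_t$ for probability and expectation given the past and $A_t$.

**Definition 2.2.** A judge is *$k$-faithful* if, under $\mathbb P_t$, the order induced on any $k$ or fewer positions has the same law as in the random utility model.

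All judges in this paper are 2-faithful, meaning that $\mathbb P_t(i\succ j)=\mu(f(x_{t,i})-f(x_{t,j}))$. This permits extreme dependence.

**Example 2.1 (One bit per ranking).** Let $\theta^*=0$, and return either the order of the list or its reverse according to a fair coin. This judge is 2-faithful, and any one comparison determines all the others.

**Example 2.2 (Pairwise independent noise).** Suppose that the judge sorts $f(x_{t,i})+\zeta_{t,i}$, where under $\mathbb P_t$ the noises have law $F$ and are only pairwise independent. This judge is 2-faithful, but its independence chains need not be independent.

For instance, take $\theta^*=0$, $q$ even, and $\zeta_i=F^{-1}(\operatorname{frac}(V+iW))$ with $V,W$ independent and uniform on $[0,1]$. Given $W$, each of the events $2\succ1,\ 4\succ3,\dots$ has probability $1-W$. The number of them that occur has variance at least $q^2/48$, compared with $q/8$ under independence.

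The form of dependence that matters for regret is the tendency of two items to stay together in the ranking.

**Definition 2.3.** For $\eta\in[0,1/3]$ and $L\ge0$, the class $\mathcal J(\eta,L)$ consists of the 2-faithful judges such that, for all distinct positions $i,j,k$,

$$\mathbb P_t(k\text{ is ranked between }i\text{ and }j)\ge\tfrac13-\eta-LD_{ijk}.$$

Here $D_{ijk}$ is the largest utility difference among the three positions. We call $\eta$ the *similarity bias*.

The class $\mathcal J(1/3,0)$ contains every 2-faithful judge. At the other extreme, every 3-faithful judge belongs to $\mathcal J(0,L_\mu)$ (Lemma A.1).

### 2.3 Regret Definition

The expected regret is

$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{x\in\mathcal A}f(x)-\frac1{q_t}\sum_{i=1}^{q_t}f(x_{t,i})\Big).$$

The minimax regret of a class of judges is $\sup_{\mathcal A}\inf_{\text{learner}}\sup_{\theta^*,\,\text{judge}}R_T$.

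## 3 Algorithm via Dependent Rank Breaking and Analysis

We first determine when the confidence ellipsoid survives dependence, and prove a weaker estimate that needs only triples. We then build an algorithm on that estimate and show that its regret is optimal.

### 3.1 Confidence Intervals under Dependence

Fix the assortments in advance, let $\lambda>0$, and put $z_{tij}=x_{t,i}-x_{t,j}$. Define

$$V_T=\lambda I+\frac1{q-1}\sum_{t}\sum_{i<j}z_{tij}z_{tij}^T,$$

$$\Gamma(\theta)=\lambda(q-1)\theta+\sum_t\sum_{i<j}\big(\mu(\langle\theta,z_{tij}\rangle)-\mathbb I(i\succ j\text{ at time }t)\big)z_{tij}.$$

The rank breaking estimator $\theta_{rb}$ minimises $\|\Gamma(\theta)\|_{V_T^{-1}}$ over $\|\theta\|_2\le S$. For independent noise, Strachan et al. [2026, Theorem 3.1] give a high-probability bound on $\|\theta_{rb}-\theta^*\|_{V_T}$ that is free of $q$.

**Theorem 3.1.**

*(a) If the judge is 4-faithful or has pairwise independent noise, then*

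$$\mathbb E\|\theta_{rb}-\theta^*\|_{V_T}^2\le\frac4{\kappa^2}(2d+\lambda S^2).$$

*(b) Consider Gumbel noise, $d=1$, $\mathcal A=\{0,1\}$ and $S\ge1$. For every $q$, every $T\ge C$, every sampling strategy and every estimator $\hat\theta$, there are $\theta^*\in[0,1]$ and a 3-faithful judge such that*

$$\mathbb P\big(|\hat\theta-\theta^*|\ge c/\sqrt T\big)\ge1/4.$$

The proof is in Appendix B. In part (b), offering $q/2$ copies of each item gives $V_T\ge qT/4$. Every estimator then has worst-case error $\mathbb E\|\hat\theta-\theta^*\|_{V_T}^2\ge cq$, so the entire improvement by a factor of $q$ is lost.

An elimination algorithm, however, needs high precision only for items that are nearly tied. For such items the following lemma is enough.

**Lemma 3.2.** *Consider a random ranking of $n$ positions in which each member of each triple is in the middle with probability at least $1/3-\gamma$, where $\gamma\ge0$. If $\sum_ia_i=0$, then*

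$$\mathbb E\Big(\sum_{i=1}^na_i\rho_i\Big)^2\le\frac{n^2}6\|a\|_2^2+\gamma n^2\|a\|_1^2.$$

*Proof.* Put $y_{ih}=\mathbb I(\rho_i>h)$ for $1\le h<n$. Then $\sum_hy_{ih}=\rho_i-1$ and $\sum_h(y_{ih}-y_{jh})^2=|\rho_i-\rho_j|$. Since $\sum_ia_i=0$,

$$\Big(\sum_ia_iy_{ih}\Big)^2=-\frac12\sum_{i,j}a_ia_j(y_{ih}-y_{jh})^2.$$

Cauchy-Schwarz over $h$ therefore gives, for every ranking,

$$\Big(\sum_ia_i\rho_i\Big)^2\le-\frac{n-1}2\sum_{i\ne j}a_ia_j|\rho_i-\rho_j|.\tag{1}$$

For $i\ne j$, the distance $|\rho_i-\rho_j|$ is one plus the number of positions ranked between $i$ and $j$. The three middle probabilities of a triple sum to one, so each is within $2\gamma$ of $1/3$. Hence $\mathbb E|\rho_i-\rho_j|$ is within $2\gamma n$ of $(n+1)/3$. Take expectations in (1) and use $\sum_{i\ne j}a_ia_j=-\|a\|_2^2$. □

We apply the lemma to two disjoint groups $I,J$ of $r$ positions each. Their Mann-Whitney statistic is

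$$U=\frac1{r^2}\sum_{i\in I,\,j\in J}\mathbb I(i\succ j).$$

Restrict the ranking to $I\cup J$, and take $a_i=1$ on $I$ and $a_i=-1$ on $J$. Then $\sum_ia_i\rho_i=r^2(2U-1)$. If the utilities of these positions differ by at most $D$, every judge in $\mathcal J(\eta,L)$ thus satisfies

$$\mathbb E_t\big(U-\tfrac12\big)^2\le\frac2r+4\eta+4LD.\tag{2}$$

The lemma in fact gives $1/(3r)$ for the first term. With the weaker constant, (2) also holds for pairwise independent noise, with $\eta=0$ and $L=L_\mu$ (Lemma A.2).

### 3.2 Algorithm for Learning from Dependent Rankings

The algorithm explores along a volumetric spanner [Hazan and Karnin, 2016]. The following version comes from the exchange argument of Madan et al. [2019] and Bhaskara et al. [2023], which we recall in Appendix C.

**Lemma 3.3.** *Let $\mathcal X\subset\mathbb R^d$ be compact, $x_0\in\mathcal X$ and $m=2d$. There are points $x_1,\dots,x_m\in\mathcal X$, not necessarily distinct, and affine functions $c_1,\dots,c_m$ such that, for all $x\in\mathcal X$,*

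$$x-x_0=\sum_{i=1}^mc_i(x)(x_i-x_0),\qquad\sum_{i=1}^mc_i(x)^2\le1.$$

Set

$$m=2d,\qquad r=\max\Big\{1,\Big\lfloor\frac q{m+1}\Big\rfloor\Big\},\qquad b=\Big\lceil\frac m{q-1}\Big\rceil,$$

and split $[m]$ into $b$ blocks of size at most $q-1$. A *sweep* consists of one round per block. For a block $B$ we offer $r$ copies of each distinct item in $\{x_0\}\cup\{x_i:i\in B\}$. This uses at most $q$ positions, and repeats no item if $q\le4d+1$.

In sweep $s$, let $U_{s,i}$ be the Mann-Whitney statistic of the copies of $x_i$ against the copies of $x_0$, taken from the round whose block contains $i$. If $x_i=x_0$, put $U_{s,i}=1/2$. For $r=1$ all comparisons used in a round share the item $x_0$, so they form a star, whereas an independence chain is a matching.

Let $\psi$ clip its argument to $[\mu(-2S),\mu(2S)]$ and then invert $\mu$ on $[-2S,2S]$. This map is $1/\kappa$-Lipschitz. Let $\Lambda\ge0$ be the least integer with $b(2^{\Lambda+1}-1)\ge T$.

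---

**Algorithm 1** Phased elimination under dependent rankings

Start with $\mathcal A_0=\mathcal A$. For $\ell=0,\dots,\Lambda$, stopping at time $T$:

1. Choose $x_0\in\mathcal A_\ell$ and apply Lemma 3.3 to $\mathcal A_\ell$.
2. Play $n_\ell=2^\ell$ sweeps, and let $\bar U_i$ be the average of the $U_{s,i}$.
3. With $k_\ell=\Lambda-\ell$, compute
$$\hat f_\ell(x)=\sum_{i}c_i(x)\psi(\bar U_i),\qquad Q_\ell=\frac m4+\sum_{s,i}\big(U_{s,i}-\tfrac12\big)^2,\qquad w_\ell=\frac{4k_\ell\sqrt{Q_\ell}}{\kappa n_\ell}.$$
4. Keep $\mathcal A_{\ell+1}=\{x\in\mathcal A_\ell:\hat f_\ell(x)\ge\max_{\mathcal A_\ell}\hat f_\ell-2w_\ell\}$.

---

The width $w_\ell$ is computed from the data, so neither $\eta$ nor $L$ is an input.

**Theorem 3.4.** *Under Assumption 2.1, Algorithm 1 has the following guarantees for all $d$, $q$ and $T$.*

*(a) For every 2-faithful judge,*

$$R_T\le\frac C\kappa\sqrt{T\Big(\frac{d^2}q+d\Big)}.$$

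*(b) For every $\eta$, every $L$ and every judge in $\mathcal J(\eta,L)$,*

$$R_T\le\frac C\kappa\sqrt{T\Big(\frac{d^2}q+\eta d\Big)}+\frac{C(1+L)\,d\log_2^3(2T)}{\kappa^2}.$$

*This bound holds with $\eta=0$ and $L=L_\mu$ for 3-faithful judges and for pairwise independent noise.*

*Proof sketch.* By Lemma 3.3, the largest estimation error in a phase is at most $1/\kappa$ times the Euclidean norm of an average of martingale differences in $\mathbb R^m$. Each difference has mean square at most $m/4$, whatever the dependence. A sweep costs $b$ rounds, and $mb=O(d^2/q+d)$, which leads to (a).

For large $q$, (2) lowers the mean square to $O(d^2/q+\eta d+LdD)$, where $D$ is the utility range of the active set. The last term shrinks as items are eliminated, and contributes only the additive term in (b). The full proof is in Appendix C. □

**Remark 3.5 (Distinct items).** Part (a) never requires repetition, since we may run the algorithm with $\min\{q,4d+1\}$ in place of $q$. If $\mathcal A$ is convex, part (b) does not require it either (Appendix C.4).

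**Remark 3.6 (Computation).** For finite $\mathcal A$, local search finds a spanner with $m=3d$ in $O(d\log d)$ exchanges [Bhaskara et al., 2023, Theorem 3.6]. Using it changes only the constants, and no search over subsets of size $q$ is needed.

### 3.3 Lower Bound

Let $\mathcal C=[-d^{-1/2},d^{-1/2}]^d$.

**Theorem 3.7.** *Let the noise be standard Gumbel or standard Gaussian, $S\ge1$ and $T\ge d^3$. Let $\mathcal A$ be $\mathcal C$ or its vertex set. For every $q$ and every learner, the following hold.*

*(a) Under the random utility model, $R_T\ge\frac16d\sqrt{T/q}$ for some $\theta^*$.*

*(b) If $d/T\le\eta\le1/3$, then $R_T\ge\frac1{16}\sqrt{\eta dT}$ for some $\theta^*$ and some judge in $\mathcal J(\eta,0)$.*

Part (a) is a standard hypercube argument. In part (b), the judge sorts by one random attribute with probability $\eta$, and otherwise ranks uniformly at random. Such a ranking carries at most one bit about $\theta^*$, however long it is. Its pairwise probabilities are linear in the utility differences. We correct them to exactly $\mu$ by occasionally placing the items on a circle and cutting it at a random point. The proof is in Appendix D.

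**Corollary 3.8.** *Let the noise be standard Gumbel or standard Gaussian, and let $S,L\ge1$. Suppose that $T\ge d^3$ and $T\ge(1+L)^2q\log_2^6(2T)$. For every $\eta\in[0,1/3]$, the minimax regret of $\mathcal J(\eta,L)$ is*

$$\Theta\Big(\sqrt{T(d^2/q+\eta d)}\Big),$$

*with constants depending only on $S$. It is $\Theta(d\sqrt{T/q})$ for $k$-faithful judges with $k\ge3$, and for pairwise independent noise. For the class of all 2-faithful judges, it is $\Theta\big(d\sqrt{T/\min\{q,d\}}\big)$ under the sole condition $T\ge3d^3$ on the horizon.*

*Proof.* The second condition on $T$ makes the additive term in Theorem 3.4(b) at most $C\kappa^{-2}d\sqrt{T/q}$. Each class contains the random utility model, so Theorem 3.7(a) applies. If $\eta\ge d/T$, Theorem 3.7(b) supplies the other term. Otherwise $\eta d<d^2/T\le d^2/q$, and (a) suffices. For the last claim, use Theorem 3.4(a) and Theorem 3.7 with $\eta=1/3$. □

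Larger assortments therefore help until $q$ is of order $d/\eta$, and no further.

## 4 Related Literature

**Rank breaking** Splitting a ranking into independent families of comparisons is due to Negahban et al. [2018], and Strachan et al. [2026] brought it to linear utilities and regret. Cherapanamjeri et al. [2025] show that three-way comparisons identify a correlated probit model, while pairwise comparisons do not. Their aim is to learn the correlations in a parametric family. We leave the dependence unspecified and measure its cost.

**Several observations per round** Gains that do not rely on independent noise are known for numerical feedback. Seldin et al. [2014] obtain them in adversarial bandits with extra observations. Duchi et al. [2015] find a factor $\sqrt{1+d/m}$ for zero-order optimisation with $m$ evaluations of one random function, which is the closest analogue of Theorem 3.4(a). Degenne and Perchet [2016] quantify the effect of covariance in semi-bandits. Wang [2026] removes the logarithmic factors from phased elimination by relaxing the confidence level in later phases, and our choice of $k_\ell$ follows the same principle.

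**Rank statistics** The identity behind (1) is the one-dimensional energy distance formula [Székely and Rizzo, 2013]. Hàn et al. [2021] show that the counts of subsequences of length three force a binary word to be quasi-random. Lemma 3.2 can be seen as a weighted counterpart for random rankings.

## 5 Conclusion and Discussion

The benefit of ranking $q\le d$ items comes from measuring $q$ directions at once, and needs no independence. Beyond the dimension, the benefit comes from averaging within a ranking, and the similarity bias determines how much averaging is possible. Correct triples restore the full regret gain, although they do not restore the confidence ellipsoid from which that gain was first derived.

Our results assume a known link and a fixed item set, and we have not optimised the dependence on $\kappa$ or the conditions on $T$. For $q>4d+1$ and non-convex item sets, Theorem 3.4(b) uses repeated items. We do not determine the sharp dependence on $\eta$ for such sets when repetition is forbidden.

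## A Details on Judges and Moment Estimates

**Lemma A.1.** *Every 3-faithful judge belongs to $\mathcal J(0,L_\mu)$.*

*Proof.* It suffices to consider three positions in the random utility model, with utilities $u_1,u_2,u_3$ of range $D$. The order of the noises alone is uniform. Adding the utilities reverses the pair $i,j$ with probability

$$|\mu(u_i-u_j)-1/2|\le L_\mu|u_i-u_j|/2.$$

The three gaps sum to $2D$, so the order changes with probability at most $L_\mu D$. □

**Lemma A.2.** *Suppose that the judge is 4-faithful or has pairwise independent noise. For the ranking induced on any $n$ positions and any $a\in\mathbb R^n$,*

$$\operatorname{Var}_t\Big(\sum_ia_i\rho_i\Big)\le n^2\|a\|_2^2.$$

*Moreover, (2) holds with $\eta=0$ and $L=L_\mu$.*

*Proof.* The variance depends only on the laws of orders on at most four positions. For a 4-faithful judge it therefore equals its value in the random utility model. So it suffices to treat pairwise independent scores $X_1,\dots,X_n$ with continuous distribution functions.

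Let $H$ be the average of these functions and put $W_i=H(X_i)$. The $W_i$ are pairwise independent, the average of their laws is uniform on $[0,1]$, and $W_i$ is their $\rho_i$-th smallest value. Their empirical distribution function $\hat G(u)$ has mean $u$. By pairwise independence and concavity, its variance is at most $u(1-u)/n$.

The classical Cramér-von Mises identity reads

$$n\int_0^1(\hat G(u)-u)^2\,du=\frac1{12n}+\sum_i\Big(W_i-\frac{\rho_i-1/2}n\Big)^2.$$

Thus $\varepsilon_i=\rho_i-1/2-nW_i$ satisfies $\mathbb E_t\|\varepsilon\|_2^2\le n^2/6$. Also $\operatorname{Var}_t(\sum_ia_iW_i)\le\|a\|_2^2/4$. The standard deviation of $\sum_ia_i\rho_i$ is therefore at most

$$n\|a\|_2\big(1/2+1/\sqrt6\big)\le n\|a\|_2.$$

For the Mann-Whitney statistic this gives $\operatorname{Var}_tU\le2/r$. Finally, $|\mathbb E_tU-1/2|\le\min\{1/2,L_\mu D/2\}$, so its square is at most $L_\mu D/4$. □

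## B Formal Proof of Theorem 3.1

**Part (a).** The first step follows Strachan et al. [2026]. For $\theta,\theta'$ in the ball of radius $S$, Assumption 2.1 gives

$$\langle\Gamma(\theta)-\Gamma(\theta'),\theta-\theta'\rangle\ge\kappa(q-1)\|\theta-\theta'\|_{V_T}^2.$$

By Cauchy-Schwarz and the definition of $\theta_{rb}$,

$$\kappa(q-1)\|\theta_{rb}-\theta^*\|_{V_T}\le2\|\Gamma(\theta^*)\|_{V_T^{-1}}.\tag{3}$$

Let $\bar x_t$ be the average of the items in $A_t$. Collecting the comparisons that involve each position, and using that the ranks have a constant sum, we get

$$\Gamma(\theta^*)=\lambda(q-1)\theta^*-\sum_t\xi_t,\qquad\xi_t=\sum_i(\rho_{t,i}-\mathbb E_t\rho_{t,i})(x_{t,i}-\bar x_t).$$

Apply Lemma A.2 to each coordinate of $V_T^{-1/2}\xi_t$. This gives

$$\mathbb E\|\xi_t\|_{V_T^{-1}}^2\le q_t^2\sum_i\|x_{t,i}-\bar x_t\|_{V_T^{-1}}^2=q_t\sum_{i<j}\|z_{tij}\|_{V_T^{-1}}^2.$$

The sum over $t$ is at most $q(q-1)\operatorname{tr}(I-\lambda V_T^{-1})\le2(q-1)^2d$. Since the $\xi_t$ are martingale differences,

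$$\mathbb E\|\Gamma(\theta^*)\|_{V_T^{-1}}^2\le(q-1)^2(\lambda S^2+2d).$$

Together with (3), this proves (a).

**Part (b).** For a continuous distribution function $G$ on $[0,1]$, let $P_G$ be the following judge. It gives copies of item $0$ uniform scores and copies of item $1$ scores with law $G$, all independently, and sorts the scores. Applying the Gumbel distribution function to the Plackett-Luce scores shows that the model with parameter $\theta$ is $P_{G_\theta}$, where $G_\theta(u)=u^{e^\theta}$.

Put

$$\Phi(G)=\Big(\int_0^1G,\ \int_0^1uG,\ \int_0^1G^2\Big).$$

Under $P_G$, the law of the order on at most three positions is an affine function of $\Phi(G)$. To see this, note that copies are exchangeable, so only the place of the odd item matters:

- In the pair $(0,1)$, item $0$ wins with probability $\int G$.
- In the triple $(0,0,1)$, item $1$ is on top with probability $1-2\int uG$, and at the bottom with probability $2\int(1-u)G$.
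- In the triple $(0,1,1)$, item $0$ is on top with probability $\int G^2$, and at the bottom with probability $\int(1-G)^2$.

Take $\theta_0=\log2$, so that $G_{\theta_0}(u)=u^2$. The derivative of $\Phi$ at this point sends $h$ to $(\int h,\int uh,2\int u^2h)$. As $1,u,u^2$ are linearly independent, there are smooth functions $h_1,h_2,h_3$, compactly supported in $(0,1)$, whose images form a basis of $\mathbb R^3$. For small $\varepsilon\in\mathbb R^3$, the function $u^2+\sum_j\varepsilon_jh_j$ is a distribution function. By the inverse function theorem, the range of $\Phi$ contains a neighbourhood of $\Phi(G_{\theta_0})$.

Choose $H_1,\dots,H_4$ such that the points $\Phi(H_j)$ form a non-degenerate simplex with barycentre $\Phi(G_{\theta_0})$. Let $p(\theta)$ be the barycentric coordinates of $\Phi(G_\theta)$. They are smooth in $\theta$ and positive near $\theta_0$. In every round the judge draws a fresh index $j\sim p(\theta^*)$ and ranks according to $P_{H_j}$. This judge is 3-faithful, because the relevant laws are affine in $\Phi$.

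Given the $T$ indices, the law of the interaction does not depend on $\theta^*$. Near $\theta_0$,

$$\mathrm{KL}(p(\theta)\|p(\theta_0))\le4\|p(\theta)-p(\theta_0)\|_2^2\le C(\theta-\theta_0)^2.$$

Let $\theta_1=\theta_0+2c/\sqrt T$ with $c$ small. By Pinsker's inequality, the laws of the interaction under $\theta_0$ and $\theta_1$ have total variation distance at most $1/2$. The two events $\{|\hat\theta-\theta_i|<c/\sqrt T\}$ are disjoint, so one of them fails with probability at least $1/4$ under its own parameter. No constant depends on $q$. □

## C Formal Regret Analysis

### C.1 Proof of Lemma 3.3

Work in the span of $\mathcal X-x_0$, of dimension $d'\le d$. The case $d'=0$ is trivial. Otherwise choose $z_i=x_i-x_0$ to maximise $\det V$, where $V=\sum_{i\le m}z_iz_i^T$.

For $z=x-x_0$, put $\tau=z^TV^{-1}z$, $\tau_i=z_i^TV^{-1}z_i$ and $c_i(x)=z_i^TV^{-1}z$. Then $z=\sum_ic_i(x)z_i$, $\sum_ic_i(x)^2=\tau$ and $\sum_i\tau_i=d'$.

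Replacing $z_i$ by $z$ multiplies the determinant by $(1-\tau_i)(1+\tau)+c_i(x)^2$, which must be at most one. Summing over $i$ gives $(m-d')(1+\tau)+\tau\le m$. Hence $\tau\le d'/(m-d'+1)\le1$. □

### C.2 A Data-Dependent Width

We bound the expected amount by which the error exceeds the width. The proof uses the good-$\lambda$ method [Burkholder, 1973].

**Lemma C.1.** *Let $Y_1,\dots,Y_n\in\mathbb R^m$ be adapted to a filtration $(\mathcal G_s)$, with $\|Y_s\|_2\le a$ for some $a>0$. Put*

$$M_j=\sum_{s\le j}\big(Y_s-\mathbb E[Y_s\mid\mathcal G_{s-1}]\big),\qquad Q=a^2+\sum_{s\le n}\|Y_s\|_2^2.$$

*Then $\mathbb E\|M_n\|_2\le\sqrt{\mathbb EQ}$. For every integer $k\ge1$,*

$$\mathbb E\big(\|M_n\|_2-4k\sqrt Q\big)_+\le16k\,4^{-k}\sqrt{\mathbb EQ}.$$

*Proof.* The conditional mean square of the $s$-th increment of $M$ is at most that of $Y_s$. Hence $\mathbb E\|M_n\|_2^2\le\mathbb EQ$, which gives the first claim. By Doob's inequality, $M^*=\max_j\|M_j\|_2$ satisfies $\mathbb EM^*\le2\sqrt{\mathbb EQ}$.

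Fix $u\ge a$. Let $\sigma$ be the first $j$ with $a^2+\sum_{s\le j}\|Y_s\|_2^2>u^2$, or $n$ if there is none. Then $\sum_{s\le\sigma}\|Y_s\|_2^2\le u^2$. So for every stopping time $\tau\le n$, the stopped martingale $N_j=M_{j\wedge\sigma}$ satisfies

$$\mathbb E\big[\|N_n-N_\tau\|_2^2\mid\mathcal G_\tau\big]\le u^2.$$

Let $\tau_0=0$. Let $\tau_{i+1}$ be the first $j>\tau_i$ with $\|N_j-N_{\tau_i}\|_2>2u$, or $\infty$ if there is none. On $\{\tau_i<\infty\}$, the maximal inequality bounds the conditional probability of $\{\tau_{i+1}<\infty\}$ by $1/4$. Therefore

$$\mathbb P(\tau_k<\infty)\le4^{1-k}\,\mathbb P(M^*>2u).$$

The increments of $N$ have norm at most $2a\le2u$, so $\tau_k=\infty$ implies $\|N_n\|_2\le4ku$. Moreover, $\sqrt Q\le u$ implies $N_n=M_n$. It follows that

$$\mathbb P\Big(\sqrt Q\le u<\frac{\|M_n\|_2}{4k}\Big)\le4^{1-k}\,\mathbb P(M^*>2u).$$

For $u<a$ the left side is zero. Integrating over $u>0$ gives

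$$\mathbb E\Big(\frac{\|M_n\|_2}{4k}-\sqrt Q\Big)_+\le4^{1-k}\,\frac{\mathbb EM^*}2\le4^{1-k}\sqrt{\mathbb EQ}.$$

Multiplying by $4k$ finishes the proof. □

### C.3 Proof of Theorem 3.4

If $\Lambda=0$, then $T\le b$ and $R_T\le2ST\le\sqrt{bT}/\kappa$. This implies (a). It also implies (b), since $\sqrt{bT}\le b\le2d$. Assume now that $\Lambda\ge1$. The phases $\ell<\Lambda$ are then completed, and

$$b\le T,\qquad T/2\le b\,2^\Lambda\le2T.\tag{4}$$

**Estimation error.** For $\ell<\Lambda$, put

$$e_\ell=\max_{x\in\mathcal A_\ell}\big|\hat f_\ell(x)-(f(x)-f(x_0))\big|,\qquad \sigma_\ell=\frac{\sqrt{\mathbb EQ_\ell}}\kappa.$$

Apply Lemma C.1 to $Y_s=(U_{s,i}-1/2)_{i\le m}$, with $a=\sqrt m/2$ and $\mathcal G_s$ the history up to the end of sweep $s$. The assortments are fixed at the start of the phase, so 2-faithfulness gives

$$\mathbb E[U_{s,i}\mid\mathcal G_{s-1}]=\mu(f(x_i)-f(x_0)).$$

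By Lemma 3.3, Cauchy-Schwarz and the Lipschitz bound on $\psi$, we have $e_\ell\le\|M_{n_\ell}\|_2/(\kappa n_\ell)$. Hence

$$\mathbb Ee_\ell\le\frac{\sigma_\ell}{n_\ell},\qquad\mathbb Ew_\ell\le\frac{4k_\ell\sigma_\ell}{n_\ell},\qquad\mathbb E(e_\ell-w_\ell)_+\le\frac{16k_\ell4^{-k_\ell}\sigma_\ell}{n_\ell}.\tag{5}$$

**Regret decomposition.** Let $f_\ell^*=\max_{\mathcal A_\ell}f$ and $D_\ell=f_\ell^*-\min_{\mathcal A_\ell}f$. The estimates of any two surviving items differ by at most $2w_\ell$. If a best item of $\mathcal A_\ell$ is eliminated, its estimate is more than $2w_\ell$ below that of a survivor. Thus, on every sample path,

$$D_{\ell+1}\le2(w_\ell+e_\ell),\qquad f_\ell^*-f_{\ell+1}^*\le2(e_\ell-w_\ell)_+.$$

Put $y_\ell=n_\ell\mathbb ED_\ell$ and $Z=\sum_{\ell<\Lambda}k_\ell\sigma_\ell$. We have $y_0\le2S$, and (5) gives $y_{\ell+1}\le4(4k_\ell+1)\sigma_\ell\le20k_\ell\sigma_\ell$. So

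$$\sum_{\ell\le\Lambda}y_\ell\le2S+20Z.\tag{6}$$

An item offered in phase $\ell$ has gap at most $f_0^*-f_\ell^*+D_\ell$. By (4), $T/n_\ell\le2b\,2^{k_\ell}$. Using (5), (6) and $k_\ell\ge1$, we obtain

$$R_T\le2T\sum_{\ell<\Lambda}\mathbb E(e_\ell-w_\ell)_++b\sum_{\ell\le\Lambda}y_\ell\le b\,(2S+52Z).\tag{7}$$

It remains to bound $Z$. We will use

$$\sum_{\ell<\Lambda}k_\ell\sqrt{n_\ell}\le2^{\Lambda/2}\sum_{k\ge1}k2^{-k/2}\le9\sqrt{2T/b}.\tag{8}$$

**Part (a).** We always have $Q_\ell\le m(1+n_\ell)/4\le mn_\ell/2$. By (8), $bZ\le9\sqrt{mbT}/\kappa$. Also $2Sb\le\sqrt{bT}/\kappa$. Since $mb\le2d+8d^2/q$, the claim follows from (7).

**Part (b).** If $q\le2d$, then $d\le2d^2/q$ and (a) suffices. Otherwise $b=1$ and $r\ge q/(6d)$. Put $v=2/r+4\eta$, so that $mv\le24d^2/q+8\eta d$.

All items offered in phase $\ell$ lie in $\mathcal A_\ell$. We may therefore apply (2) with $D=D_\ell$, which yields

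$$\mathbb EQ_\ell\le\frac m4+mvn_\ell+4mLy_\ell.$$

Taking square roots and using $2\sqrt{AB}\le A+B$ on the last term gives

$$k_\ell\sigma_\ell\le\frac{k_\ell\sqrt m}{2\kappa}+\frac{k_\ell\sqrt{mvn_\ell}}\kappa+\frac{y_\ell}{40}+\frac{40k_\ell^2mL}{\kappa^2}.$$

Sum over $\ell<\Lambda$. By (6), the third terms add up to at most $S/20+Z/2$. Since $Z$ is finite, (8) gives

$$\frac Z2\le\frac{\Lambda^2\sqrt m}{2\kappa}+\frac{9\sqrt{2mvT}}\kappa+\frac S{20}+\frac{40\Lambda^3mL}{\kappa^2}.$$

Now use (7), together with $\Lambda\le\log_2(2T)$, $S\le1/(4\kappa)$ and $\kappa\le1$. Apart from 2-faithfulness, the argument used only (2). The final statement of the theorem therefore follows from Lemmas A.1 and A.2. □

### C.4 Convex Item Sets

Let $\mathcal A$ be convex with more than one point. Since $\hat f_\ell$ is affine and $w_\ell>0$, every $\mathcal A_\ell$ is also convex with more than one point. We can therefore replace the copies in each assortment by distinct points of $\mathcal A_\ell$ that are arbitrarily close to the originals.

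Inequality (2) does not require the items in a group to be equal, so it still holds. By uniform continuity of $\mu$, the points can be chosen so that

$$e_\ell\le\frac{\|M_{n_\ell}\|_2}{\kappa n_\ell}+T^{-2}$$

for every admissible $\theta^*$. This adds at most $8/(bT)$ to (6), and at most $2\Lambda/T$ to the first term of (7). Only the constants in Theorem 3.4 change.

## D Lower Bound

We prove Theorem 3.7, starting from the usual hypercube reduction [Lattimore and Szepesvári, 2020, Chapter 24]. For $0<\Delta\le1$ and $v\in\{\pm1\}^d$, put $\theta_v=\Delta v/\sqrt d$. All utilities then lie in $[-\Delta,\Delta]$. Let $\mathbb P_v$ be the law of the interaction under $\theta_v$, and put

$$W_j=\frac1T\sum_t\frac1{q_t}\sum_i\sqrt d\,x_{t,i}(j)\in[-1,1].$$

The regret under $\theta_v$ is $\frac{\Delta T}d\sum_j\mathbb E_v(1-v_jW_j)$. If $v$ and $v'$ differ only in coordinate $j$, then

$$\mathbb E_v(1-v_jW_j)+\mathbb E_{v'}(1-v_j'W_j)\ge2-2\,\mathrm{TV}(\mathbb P_v,\mathbb P_{v'}).$$

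Averaging over $v$ shows that

$$\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le\tfrac12\ \text{ for all neighbours }v,v'\quad\Longrightarrow\quad\max_vR_T\ge\frac{\Delta T}2.\tag{9}$$

### D.1 Independent Noise

The divergence between the noise and its shift by $s$ is $e^s-1-s$ in the Gumbel case and $s^2/2$ in the Gaussian case. Both are at most $s^2$ for $|s|\le1$. Changing one coordinate of $v$ moves each utility by at most $2\Delta/d$.

Take $\Delta=d/(3\sqrt{qT})$. Even if all scores are revealed, the chain rule gives

$$\mathrm{KL}(\mathbb P_v\|\mathbb P_{v'})\le Tq(2\Delta/d)^2=4/9.$$

Pinsker's inequality and (9) prove part (a).

### D.2 Rankings from a Circle

**Lemma D.1.** *For any $\phi_1,\dots,\phi_n\in\mathbb R$ there is a random ranking with*

$$\mathbb P(i\succ j)=\frac12+\frac{\sin(2\pi(\phi_i-\phi_j))}{4\pi}\qquad(i\ne j).$$

*Proof.* Let $\Theta$ be uniform on $[0,1)$, and let the $\xi_i$ have density $1+\cos(2\pi u)$ on $[0,1)$, all independent. Sort the scores $\operatorname{frac}(\Theta+\phi_i+\xi_i)$.

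Put $\phi=\phi_i-\phi_j$ and $\delta=\operatorname{frac}(\phi+\xi_i-\xi_j)$. Given the $\xi$'s, the score of $j$ is uniform, so $i\succ j$ with probability $1-\delta$. The density of $\delta$ is $1+\frac12\cos(2\pi(u-\phi))$. Integrating $1-u$ against this density gives the formula. □

We use these rankings to realise the non-linear part of the link. Write $\mu(s)=\frac12+\alpha s+g(s)$ with $\alpha=\dot\mu(0)$. The two links have derivatives

$$\tfrac14\big(1-\tanh^2(s/2)\big)\qquad\text{and}\qquad\frac{e^{-s^2/4}}{2\sqrt\pi}.$$

In both cases $g$ is odd, $\alpha\le0.3$ and $|\dot g(s)|\le s^2/8$.

Restrict $g$ to $[-2\Delta,2\Delta]$, extend it to $[2\Delta,6\Delta]$ by $s\mapsto g(4\Delta-s)$, and then extend it with period $8\Delta$. Let $h(u)$ be the value of this extension at $8\Delta u$. The function $h$ is odd, $1$-periodic and $4\Delta^3$-Lipschitz.

By Parseval's identity for $h'$, the sine coefficients $\beta_k$ of $h$ satisfy $2\pi^2\sum_kk^2\beta_k^2\le16\Delta^6$. Cauchy-Schwarz gives $\sum_k|\beta_k|\le\sqrt{4/3}\,\Delta^3$. The Fourier series therefore converges uniformly, and

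$$g(s)=\sum_{k\ge1}\beta_k\sin\Big(\frac{2\pi ks}{8\Delta}\Big)\ \ \text{for }|s|\le2\Delta,\qquad\omega:=4\pi\sum_k|\beta_k|\le15\Delta^3.\tag{10}$$

### D.3 The Dependent Judge

Take $\Delta=\frac18\sqrt{\eta d/T}$ and $p=4\alpha\Delta/\eta$. The conditions $\eta T\ge d$ and $T\ge d^3$ give

$$p\le\tfrac12,\qquad T\omega\le\tfrac1{32},\qquad\omega\le\eta.$$

In each round, independently, the judge uses one of three modes.

1. **Attribute mode, with probability $\eta$.** Draw $J$ uniformly from $[d]$, and a sign $\sigma$ with $\mathbb E[\sigma\mid J]=pv_J$. Given these, assign the positions independent signs $B_i$ with means $\sigma\sqrt d\,x_{t,i}(J)$. Rank positive signs above negative ones, and break ties uniformly at random.
2. **Circle mode, with total probability $\omega$.** With probability $4\pi|\beta_k|$, use Lemma D.1 with $\phi_i=\operatorname{sgn}(\beta_k)\,kf(x_{t,i})/(8\Delta)$.
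3. **Uniform mode, otherwise.** Return a uniformly random ranking.

**The judge belongs to $\mathcal J(\eta,0)$.** Put $s=f(x_{t,i})-f(x_{t,j})$. In attribute mode we have $\mathbb EB_i=pf(x_{t,i})/\Delta$, and the probability of $i\succ j$ is

$$\frac12+\frac{\mathbb E(B_i-B_j)}4=\frac12+\frac{\alpha s}\eta.$$

Averaging over the modes and using (10) gives $\mathbb P_t(i\succ j)=\frac12+\alpha s+g(s)=\mu(s)$. The uniform mode alone ensures that each middle probability is at least $(1-\eta-\omega)/3\ge1/3-\eta$.

**Neighbouring parameters are hard to distinguish.** Let $\mathbb P_v'$ be the law of the interaction when circle mode is replaced by uniform mode. Coupling the two interactions gives $\mathrm{TV}(\mathbb P_v,\mathbb P_v')\le T\omega$.

Under $\mathbb P_v'$, the parameter enters only through the signs $\sigma$. For neighbours that differ in coordinate $j$, the law of $\sigma$ differs only in attribute mode with $J=j$. This event has probability $\eta/d$ in each round. By data processing,

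$$\mathrm{KL}(\mathbb P_v'\|\mathbb P_{v'}')\le\frac{T\eta}d\,p\log\frac{1+p}{1-p}\le\frac{4T\eta p^2}d=\alpha^2\le\frac18.$$

Pinsker's inequality now gives $\mathrm{TV}(\mathbb P_v,\mathbb P_{v'})\le\frac14+2T\omega\le\frac12$. By (9), some $v$ has

$$R_T\ge\frac{\Delta T}2=\frac1{16}\sqrt{\eta dT}.$$

No step of the argument depends on $q$. This proves part (b). □
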